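\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\wn}[1]{\|#1\|_{*}}

\title{Teleporting on Every Minibatch:\\ The Sample Complexity of Group-Invariant Sharpness Is Quasi-Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware teleportation moves a network to the flattest point of its symmetry orbit and measures the worst-case loss around that point. Its generalization theory uses one teleportation for the whole training set, whereas the algorithm chooses a new one for each minibatch. We determine the cost of this freedom for ReLU networks under neuron rescaling. At depth $T$ and relative perturbation radius $\rho$, we prove that $\rho^{-O(\log T)}$ samples suffice, whatever the widths and the input dimension, even if every example selects its own teleportation. We also prove that $\rho^{-\Omega(\log T)}$ samples are necessary when $\rho$ is small and the depth and batch size are at most a small power of $1/\rho$. Over all architectures, the sample complexity for small batches is therefore $\exp(\Theta(\log^2(1/\rho)))$, while for a shared teleportation it is polynomial. The upper bound rests on an entropy inequality showing that the rescaled copies of a network must overlap on the neurons that matter.
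\end{abstract}

\section{Introduction}

A network that fits its training data with many nearby weight vectors is expected to generalize. Sharpness-aware minimization (SAM) \cite{sam} turns this expectation into an objective, the largest training loss in a ball around the weights. That objective depends on how the network is written down. Rescaling a ReLU neuron leaves the function unchanged and can make the same minimum arbitrarily sharp \cite{dinh}.

Teleportation \cite{tele1,tele2} treats such symmetries as moves available to the optimizer. Truong et al.\ \cite{rsat} combine it with SAM in Riemannian Sharpness-Aware Teleportation (RSAT). They minimize the worst-case loss over the orbit of a symmetry group $G$, which gives a group-invariant notion of sharpness. They support it with a bound of the form
\begin{equation}\label{eq:rsat}
L_{\mathcal D}(\theta)\le \min_{g\in G}\ \max_{\theta'\text{ within }\rho\text{ of }g\cdot\theta}L_{\mathcal S}(\theta')+\tilde O\big(\rho^2+\sqrt{d/n}\big),
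\end{equation}
where $d$ is the dimension of the parameter manifold.

Two questions remain. First, the bound says nothing when $d>n$, the regime in which flatness is supposed to matter. Second, Algorithm~1 of \cite{rsat} selects $g$ after drawing a minibatch, so the minimum over $G$ sits inside the average over the data. Each minibatch is then flat for a different weight vector, and possibly no weight vector is flat for all of them. Since $G$ has one free parameter per neuron, it is unclear whether this weaker property prevents memorization.

In this work, we answer both questions for deep ReLU networks. The weaker property does control generalization with no dependence on $d$, but it needs more samples than any polynomial in $1/\rho$. Our contributions are as follows.
\begin{itemize}
\item We prove a generalization bound in which every example may teleport separately and $d$ is replaced by $\rho^{-O(\log T)}$, up to logarithms of $n$, where $T$ is the depth. The size-independent bound obtainable from existing margin theory is $\rho^{-O(T)}$.
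\item We construct networks that memorize $\rho^{-\Omega(\log T)}$ arbitrary labels while every minibatch has zero teleported loss. The exponent is thus optimal up to a constant factor.
\item We show that separate teleportations can achieve a radius exponentially larger in $T$ than any shared one. Our bound therefore cannot be deduced by first moving to a single flat representative.
\end{itemize}

\section{Preliminaries}

\subsection{Notations and formulation}
We consider networks $f_\theta(x)=W_T\,\sigma(W_{T-1}\cdots\sigma(W_1x))\in\mathbb R$ of depth $T\ge2$, with $\sigma(t)=\max(t,0)$ and $\theta=(W_1,\dots,W_T)$. The widths and the input dimension are arbitrary. The sample $\mathcal S$ consists of $n$ independent draws $(x,y)$ from a distribution $\mathcal D$, with $y=\pm1$. An example is \emph{misclassified} if $yf_\theta(x)\le0$. We write $L_{\mathcal D}$, $L_{\mathcal S}$ and $L_{\mathcal B}$ for the error rate on the population, the sample and a minibatch. Unmarked norms are Euclidean (Frobenius for weights), logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

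\subsection{The manifold and the group}
Multiplying $\theta$ by a positive number does not affect predictions, so we take the parameter manifold $\mathcal M$ to be the unit sphere. The group $G$ assigns a scale $g_v>0$ to each hidden neuron, with $g_v=1$ at the inputs and the output. It acts by
\[
(\theta^g)_{vu}=g_vW_{vu}/g_u,\qquad g\cdot\theta=\theta^g/\|\theta^g\|.
\]
We call $g\cdot\theta$ a \emph{copy} of $\theta$. Its weights are $\gamma_vW_{vu}/\gamma_u$, where $\gamma_v=g_v\|\theta^g\|^{-\ell}$ for $v$ in layer $\ell$. All copies have the same error rates. The action is not isometric, which is essential: along an isometric orbit the worst-case loss over a geodesic ball is constant, and the minimum in \eqref{eq:rsat} has no effect.

\subsection{Teleported losses}
Fix $0<\rho\le1/2$. We perturb by vectors with $\|\epsilon\|\le\rho$, which after normalization gives the geodesic ball of radius $\arcsin\rho$ in $\mathcal M$.

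\begin{definition}
An example is \emph{flat at $\theta\in\mathcal M$} if $yf_{\theta+\epsilon}(x)>0$ whenever $\|\epsilon\|\le\rho$. It is \emph{teleportable} if it is flat at some copy of $\theta$. Split $\mathcal S$ into consecutive minibatches of size $b$, the last possibly smaller. The \emph{teleported loss} is
\begin{equation}\label{eq:obj}
L^{(b)}_{\mathcal S}(\theta)=\sum_{\mathcal B}\frac{|\mathcal B|}{n}\ \min_{g\in G}\ \max_{\|\epsilon\|\le\rho}L_{\mathcal B}(g\cdot\theta+\epsilon).
\end{equation}
\end{definition}

For $b=n$ this is the empirical term of \eqref{eq:rsat}. For $b=1$ it is the fraction of examples that are not teleportable. A minibatch containing such an example contributes at least $1/n$ to \eqref{eq:obj}, so $L^{(1)}_{\mathcal S}\le bL^{(b)}_{\mathcal S}$.

The \emph{sample complexity} $n^*(T,\rho,b)$ is the least $n_0$ with the following property. For every $\mathcal D$ and every $n\ge n_0$, with probability at least $0.9$, all networks of depth $T$ with $L^{(b)}_{\mathcal S}(\theta)=0$ have $L_{\mathcal D}(\theta)\le0.1$.

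\section{Motivation}

\textbf{What existing bounds give.\quad} If $(x,y)$ is flat at a copy, each layer of that copy retains at least a fraction $\rho$ of the norm of its input, since otherwise a perturbation could erase the signal. Hence the copy has margin at least $\rho^T\|x\|$. Passing to a copy with nearly minimal $\|\theta^g\|$ and applying \cite{golowich} gives sample complexity $\rho^{-O(T)}$. Bounds that avoid the exponential, such as the all-layer margin \cite{weima}, need one weight vector that is stable on all the examples.

\textbf{Why teleportation can memorize.\quad} Consider a layer with many parallel branches, of which each example uses one. An example can teleport so that its own branch is heavy and the others are light. Rescaling preserves the product of the weights along a path, so the other branches must become heavier elsewhere. A few wide layers can be paid for by a longer stretch of narrower ones. Nesting this device at geometrically growing lengths multiplies the number of branches by a power of $1/\rho$ at each of about $\log T$ levels.

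\textbf{Why it cannot memorize more.\quad} Suppose two copies give the same scales to the endpoints of a path. They then have the same product of weights along it. If the path is heavy in one copy, most of its edges are fairly heavy in the other. A unit-norm network has few such edges, so naming one near the middle costs $O(\log(1/\rho))$ bits and shortens the path by a constant factor. After $O(\log T)$ rounds we have named any neuron on the path. In a wide network the signal may be spread over arbitrarily many light edges, so the proof runs this argument on random paths and counts entropy.

\section{Methodology}

We begin with the generalization bound, which is proved in Appendix~\ref{app:count}.

\begin{theorem}\label{thm:upper}
Let $T\ge2$, $0<\rho\le1/2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$, every network $\theta\in\mathcal M$ of depth $T$, of any widths, satisfies
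\[
L_{\mathcal D}(\theta)\le L^{(1)}_{\mathcal S}(\theta)+C\sqrt{\frac{\rho^{-C\log T}\log^4(2n)+\log(2/\delta)}{n}} .
\]
In particular, the bound holds with $bL^{(b)}_{\mathcal S}$ in place of $L^{(1)}_{\mathcal S}$, for every $b$.
\end{theorem}

The factor $\log T$ in the exponent cannot be improved. The following construction is given in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $T\ge3$ and suppose that $p=\lfloor\frac16(\rho bT^2)^{-1/4}\rfloor\ge2$. There is a set of $p^{\lfloor\log_3T\rfloor}$ inputs such that, for every labeling of them, some network $\theta\in\mathcal M$ of depth $T$ has the following property: any $b$ of the labeled points are simultaneously flat at a copy of $\theta$.
\end{theorem}

Together the two theorems determine the sample complexity (Appendix~\ref{app:lower}).

\begin{corollary}\label{cor}
For all sufficiently small $\rho$:
\begin{enumerate}
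\item if $T\ge3$ and $bT^2\le\rho^{-1/2}$, then $\rho^{-c\log T}\le n^*(T,\rho,b)\le\rho^{-C\log T}$;
\item if $b\le\rho^{-1/4}$, then $\sup_T n^*(T,\rho,b)=\exp\big(\Theta(\log^2(1/\rho))\big)$.
\end{enumerate}
\end{corollary}

We now describe the two main steps behind Theorem~\ref{thm:upper}. The first concerns the orbit alone. Merge the inputs into one node, and let $\V_\ell$ be the set of nodes in layer $\ell$, so that $\V_0$ and $\V_T$ are singletons. Let $|W_1|$ be the column vector of row norms of $W_1$, and for $\ell\ge2$ let $|W_\ell|$ be the entrywise absolute value. Assume that every hidden neuron lies on a path of nonzero weights from the input to the output. We will see that this loses no generality.

For a given copy and a hidden neuron $v$, let $m_v$ be the larger of the squared norms of its incoming and outgoing weights. The $m_v$ sum to at most $1$ in each layer. Fix $\Lambda\ge2$. Set $m=\alpha=\beta=1$ on $\V_0$ and $\V_T$, and on hidden layers define, entrywise,
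\begin{equation}\label{eq:ab}
\alpha_\ell=\min\{\sqrt{m_\ell},\ \Lambda|W_\ell|\alpha_{\ell-1}\},\qquad
\beta_\ell=\min\{\sqrt{m_\ell},\ \Lambda|W_{\ell+1}|^\top\beta_{\ell+1}\}.
\end{equation}
These positive numbers measure how well a neuron is connected to the input and to the output. The next proposition says that one distribution covers the well-connected neurons of most copies. Its proof is in Appendix~\ref{app:overlap}.

\begin{proposition}\label{prop:overlap}
Take any finite list of copies of $\theta$. For each hidden layer, let $q_\ell$ be a probability vector that is entrywise at least the average of $m_\ell$ over the list. Put $N=4T\Lambda^{56\log T}$. Then at least half of the copies in the list satisfy
\begin{equation}\label{eq:good}
\sum_{v\in\V_\ell:\ m_v>Nq_v}\alpha_v\beta_v<\frac1\Lambda\qquad\text{for every hidden layer }\ell.
\end{equation}
\end{proposition}

The second step samples neurons from $q$. Ordinary compression is not enough here. A misclassified test point has no flat copy, so nothing guarantees that a compressed network reproduces its error. We attach error bars to the sampled network which transform correctly under rescaling. They are valid for every example, and they are narrow in each copy satisfying \eqref{eq:good}. This gives the following statement, proved in Appendices~\ref{app:core}--\ref{app:count}.

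\begin{proposition}\label{prop:sandwich}
For any $2n$ labeled points there is a family $\mathcal C$ of subsets of them, with $\log|\mathcal C|\le\rho^{-C\log T}\log^4(2n)$, such that the following holds. For every network of depth $T$, some member of $\mathcal C$ contains all the teleportable points and no misclassified point.
\end{proposition}

\textbf{Comparison to the RSAT bound.\quad} Unlike \eqref{eq:rsat}, Theorem~\ref{thm:upper} contains no dimension, has no additive $\rho^2$ term, and lets $g$ depend on the example. The bound of \cite{rsat} is stated for general manifolds and Lipschitz losses, while ours uses the structure of ReLU networks and concerns classification error.

\section{Ablation Studies}
We isolate the effect of teleporting separately by asking what happens when the teleportation is shared.

\textbf{Sharing restores a polynomial rate.\quad} If all the copies in Proposition~\ref{prop:overlap} coincide, one can take $N=1$. The rest of the proof then gives the following (Appendix~\ref{app:count}).

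\begin{proposition}\label{prop:shared}
Theorem~\ref{thm:upper} holds with $\rho^{-C}$ in place of $\rho^{-C\log T}$ if $L^{(1)}_{\mathcal S}(\theta)$ is replaced by the minimum over $g$ of the fraction of $\mathcal S$ that is not flat at $g\cdot\theta$. Consequently $n^*(T,\rho,b)\le\rho^{-C}$ for all $T$ once $b\ge\rho^{-C}$.
\end{proposition}

The superpolynomial growth in Corollary~\ref{cor} is thus caused by teleporting on small batches.

\textbf{Sharing can destroy flatness.\quad} One might try to derive Theorem~\ref{thm:upper} from Proposition~\ref{prop:shared} by merging the teleportations into one with a moderately smaller radius. This fails already for two examples, as we show in Appendix~\ref{app:sep}.

\begin{proposition}\label{prop:sep}
For every $T\ge17$ with $T\equiv1\pmod 4$, there are a network of depth $T$ and width $5$ and two examples, each teleportable at radius $c/T$, such that no copy makes both flat at radius $3\cdot2^{-T/6}$.
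\end{proposition}

\section{Conclusion}
Group-invariant sharpness controls the generalization of ReLU networks of any size, even when each example chooses its own point on the orbit. The price of that choice is an exponent of order $\log T$, and it disappears for polynomially large batches. Our results concern the exact objective \eqref{eq:obj} for fully connected networks without biases. They do not describe which minimizer a first-order method finds, and the constants are too large for numerical use. The leading constant in the exponent remains open, as does the need for the factor $b$ when the teleported loss is positive.

\begin{thebibliography}{99}\small
\bibitem{af} M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
\bibitem{arora} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
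\bibitem{bk} A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
\bibitem{deng} R. Deng, G. Shen and T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
\bibitem{sam} P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.
\bibitem{golowich} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\bibitem{hsu} D. Hsu, Z. Ji, M. Telgarsky and L. Wang. Generalization bounds via distillation. ICLR, 2021.
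\bibitem{iba} H. Ibayashi, T. Hamaguchi and M. Imaizumi. Minimum sharpness: scale-invariant parameter-robustness of neural networks. arXiv:2106.12612, 2021.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{miya} T. Miyagawa. Symmetry-quotient flatness and generalization. arXiv:2609.31634, 2026.
\bibitem{nts} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
\bibitem{rouch} D. Rouchouse, A. Gonon, R. Gribonval and B. Guedj. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.
\bibitem{savitch} W. Savitch. Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. 4, 1970.
\bibitem{rsat} T. Truong, H.-P. Nguyen, H. Luo, T. Pham, M. Harandi, D. Phung and T. Le. Sharpness-aware teleportation on Riemannian manifolds. arXiv:2309.17215.
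\bibitem{tsu} Y. Tsuzuku, I. Sato and M. Sugiyama. Normalized flat minima. ICML, 2020.
\bibitem{weima} C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.
\bibitem{tele1} B. Zhao, N. Dehmamy, R. Walters and R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS, 2022.
\bibitem{tele2} B. Zhao, R. Gower, R. Walters and R. Yu. Improving convergence and generalization using parameter symmetries. ICLR, 2024.
\end{thebibliography}

\appendix

\section{Related Works}

\paragraph{Sharpness and margins.} The dependence of SAM on the batch used for the perturbation was observed in \cite{sam} and studied in \cite{af}. We study the batch used for the teleportation. The closest generalization result is the all-layer margin bound of Wei and Ma \cite{weima}, from which we take the idea of absorbing approximation errors into perturbations of all layers. It uses one parameterization and depends on the width or on entrywise $\ell_1$ norms. Norm-based bounds \cite{nts,golowich} are free of the width but contain a product over the layers.

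\paragraph{Rescaling-invariant complexity.} Sharpness has been minimized over rescalings in \cite{tsu,iba}, and PAC-Bayes bounds have been optimized over them in \cite{rouch}. Miyagawa \cite{miya} derives generalization from flatness on the quotient under a covering assumption on the data. Deng et al.\ \cite{deng} show that the quotient lowers the covering exponent by the number of scalable neurons. None of these works lets the rescaling depend on the example.

\paragraph{Compression and sampling.} Generalization via compression of stable networks appears in \cite{arora}, sampling of neurons in \cite{hsu}, and sampling of paths in \cite{bk}. Our halving of paths resembles Savitch's recursion \cite{savitch}, and conditionally independent copies are a standard device in entropy arguments. To our knowledge, Proposition~\ref{prop:overlap}, the rescaling-equivariant error bars and the lower bound are new.

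\section{Proofs of Theorems and Propositions}

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

We write $H$ for entropy and $I$ for mutual information.

\begin{lemma}\label{lem:info}
Fix a hidden layer $\ell$. Let $g$ be a random variable with finitely many values, each specifying a copy of $\theta$ and a set $U^g\subseteq\V_\ell$ with $\sum_{v\in U^g}\alpha_v\beta_v\ge1/\Lambda$ in that copy. Draw $v_\ell\in U^g$ with probability proportional to $\alpha_v\beta_v$. Then $I(g;v_\ell)\le56\log\Lambda\log T$.
\end{lemma}

\begin{proof}
Let $\lambda=\log\Lambda$, and let $w^g_e$ be the entry of $|W|$ on the edge $e$ in the copy $g$. Extend $v_\ell$ to a path $v_0,\dots,v_T$ as follows. Step forward from $u$ to $v$ with probability proportional to $w^g_{vu}\beta_v$, and backward from $v$ to $u$ with probability proportional to $w^g_{vu}\alpha_u$. Given $g$, the path is a Markov chain. Put
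\[
e_t=(v_{t-1},v_t),\qquad I_t=I(v_{t-1};v_t\mid g),\qquad \Psi(i,j)=I(g;v_i,v_j).
\]
Fix $i<\ell<j$ and let $s=j-i$. Sums and products over $t$ run over $i<t\le j$.

\emph{Step 1: the path is heavy.} By \eqref{eq:ab}, a forward step has probability at most $\Lambda w^g_{vu}\beta_v/\beta_u$, and a backward step at most $\Lambda w^g_{vu}\alpha_u/\alpha_v$. The starting point has probability at most $\Lambda\alpha_{v_\ell}\beta_{v_\ell}$. Telescoping,
\[
\Pr(v_i,\dots,v_j\mid g)\le\Lambda^{s+1}\sqrt{m_{v_i}m_{v_j}}\ \prod_tw^g_{e_t}.
\]
The Markov property gives $2H(v_i,\dots,v_j\mid g)=H(v_i\mid g)+H(v_j\mid g)+\sum_t(H(e_t\mid g)-I_t)$. Gibbs' inequality gives $\E\log(1/m_{v_i})\ge H(v_i\mid g)$, and likewise at $j$. Taking logarithms and expectations above, we obtain
\begin{equation}\label{eq:heavy}
\sum_t\Big(\E\log (w^g_{e_t})^{-2}-H(e_t\mid g)+I_t\Big)\le2(s+1)\lambda .
\end{equation}
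The squared weights of a layer sum to at most $1$, so $\E\log(w^g_{e_t})^{-2}\ge H(e_t\mid g)$. Hence $\sum_tI_t\le2(s+1)\lambda$.

\emph{Step 2: a second copy.} Draw $g'$ from the conditional law of $g$ given $(v_i,v_j)$, independently of everything else given this pair. Then $(g',v_i,v_j)$ and $(g,v_i,v_j)$ have the same law. The product $\prod_tw^g_{e_t}$ depends on $g$ only through the factor $\gamma^g_{v_j}/\gamma^g_{v_i}$. Therefore
\[
\sum_t\E\log(w^g_{e_t})^{-2}=\sum_t\E\log(w^{g'}_{e_t})^{-2}\ge\sum_tH(e_t\mid g').
\]
Let $\Delta_t=H(e_t\mid g')-H(e_t\mid g)$. By \eqref{eq:heavy}, $\sum_t(\Delta_t+I_t)\le2(s+1)\lambda$. Define
\[
\Gamma_t=\Delta_t+I_{t-1}\mathbf 1_{t>i+1}+I_{t+1}\mathbf 1_{t<j},\qquad\text{so that}\qquad\sum_t\Gamma_t\le4(s+1)\lambda .
\]
We claim that $\Gamma_t\ge0$. For $i+1<t<j$ we have $H(e_t\mid g')\ge H(e_t\mid g,v_i,v_j)$. The endpoints are independent given $(g,e_t)$, so by data processing
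\[
-\Delta_t\le I(e_t;v_i,v_j\mid g)\le I(e_t;v_i\mid g)+I(e_t;v_j\mid g)\le I_{t-1}+I_{t+1}.
\]
For $t=i+1$, the equality $H(v_i\mid g')=H(v_i\mid g)$ gives
\[
-\Delta_t=H(v_t\mid v_i,g)-H(v_t\mid v_i,g')\le I(v_t;v_j\mid v_i,g)\le I_{t+1}.
\]
The case $t=j$ is symmetric.

\emph{Step 3: shortening the interval.} By data processing, $g'$ has mutual information at most $\Psi(i,j)$ with any part of the path. Let $i<t<j$. Using $H(v_j\mid g')=H(v_j\mid g)$,
\begin{align*}
\Psi(t,j)\le I(g;e_t,v_j)&\le\Psi(i,j)+H(e_t,v_j\mid g')-H(e_t,v_j\mid g)\\
&\le\Psi(i,j)+\Delta_t+I(e_t;v_j\mid g)\le\Psi(i,j)+\Gamma_t .
\end{align*}
The same computation with $v_i$ gives $\Psi(i,t)\le\Psi(i,j)+\Gamma_t$ when $t>i+1$. For $t=i+1$ this follows from $\Psi(i,t)=I(g';e_t)+\Delta_t$.

At least $\lfloor s/2\rfloor\ge(s+1)/4$ integers $t$ satisfy $s/4\le t-i\le3s/4$, and one of them has $\Gamma_t\le16\lambda$. Replace $[i,j]$ by whichever of $[i,t]$ and $[t,j]$ contains $\ell$. The length shrinks by a factor of at least $4/3$, and $\Psi$ grows by at most $16\lambda$. Start from $\Psi(0,T)=0$ and stop when $\ell$ is an endpoint. This yields $I(g;v_\ell)\le16\lambda\log_{4/3}T\le56\lambda\log T$.
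\end{proof}

To prove the proposition, suppose that \eqref{eq:good} fails at a layer $\ell$ for at least a fraction $1/(2T)$ of the list. Let $g$ be a uniformly random index among these, and let $U^g=\{v\in\V_\ell:m_v>Nq_v\}$. By Markov's inequality, a given neuron has $m_v>Nq_v$ for at most a fraction $1/N$ of the whole list. Hence $I(g;v_\ell)=H(g)-H(g\mid v_\ell)\ge\log(N/2T)$, contradicting Lemma~\ref{lem:info}. A union bound over the layers finishes the proof. \qed

\subsection{The core of a flat copy}\label{app:core}

From now until the end of Appendix~\ref{app:count}, fix
\[
\bar\rho=\frac{\rho}{3\sqrt T},\qquad\Lambda=\Big(\frac{23T}{\rho}\Big)^{32},\qquad\eta=5\Lambda^{-1/2},\qquad\kappa=(64\eta)^{1/4},\qquad\mu=3\sqrt\kappa .
\]
Then $\eta\le\bar\rho$, $3\eta\le\kappa\le1$ and $\mu\le\bar\rho^2/(8T)$.

In this subsection $W$ denotes a copy satisfying \eqref{eq:good}, and $(x,y)$ is flat at it, with $\|x\|=1$. We drop layer indices when they are clear. By Cauchy--Schwarz, $|W|\sqrt m\le\sqrt m$ and $|W|^\top\sqrt m\le\sqrt m$. It follows that $|W|\alpha\le\alpha$ and $|W|^\top\beta\le\beta$.

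Let $P=\{\alpha<\sqrt m\}$ and $Q=\{\beta<\sqrt m\}$. The \emph{core} $\mathcal K$ consists of all other nodes, including the two end nodes. Let $U$ be the set of hidden neurons with $m_v>Nq_v$. Write $W=A+E$, where $A$ keeps exactly the edges $u\to v$ with
\begin{equation}\label{eq:A}
u,v\in\mathcal K\setminus U\qquad\text{and}\qquad|W|_{vu}\le\Lambda\sqrt{m_um_v}.
\end{equation}
In the first layer an edge is a whole row. Row $v$ of $A$ has norm at most $\alpha_v$, and column $u$ of $|A|$ has norm at most $\beta_u$.

On each layer define the norm $\wn{f}^2=\sum_v(\beta_v/\alpha_v)f_v^2$, and use the same symbol for the induced operator norms. It is Euclidean on the core. The vector $\alpha$ and the functional $\beta^\top$ have norm at most $1$. We use Schur's test: if $F\ge0$, $F\alpha\le c_1\alpha$ and $F^\top\beta\le c_2\beta$, then $\wn F\le\sqrt{c_1c_2}$. This follows by summing $(Ff)_v^2\le(F\alpha)_v\sum_uF_{vu}f_u^2/\alpha_u$ against $\beta_v/\alpha_v$. With $\sqrt m$ in place of $\alpha$ and $\beta$, the same test bounds the Euclidean operator norm.

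\begin{lemma}\label{lem:core}
We have $\wn{|A_\ell|}\le1$ and $\wn{|E_\ell|}\le\eta$. Moreover, let $a_0=x$, $z_\ell=A_\ell a_{\ell-1}+\xi_\ell$ and $a_\ell=\sigma(z_\ell)$, with each $\xi_\ell$ supported on $\mathcal K$.
\begin{enumerate}
\item[(a)] If $\|\xi_\ell\|\le2\bar\rho\|a_{\ell-1}\|$ for all $\ell$, then $yz_T>0$.
\item[(b)] If $\ell<T$ and $\|\xi_s\|\le\bar\rho\|a_{s-1}\|$ for all $s\le\ell$, then $\|a_\ell\|\ge\bar\rho\|a_{\ell-1}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound for $A$ is Schur's test. The edges of $E$ fall into four classes.
\begin{itemize}
\item Edges into $P$ have norm at most $\Lambda^{-1/2}$, because $|W|\alpha=\alpha/\Lambda$ on $P$.
\item Edges out of $Q$ have norm at most $\Lambda^{-1/2}$, because $|W|^\top\beta=\beta/\Lambda$ on $Q$.
\item Edges inside the core that touch $U$ have Frobenius norm at most $\sqrt{2/\Lambda}$, by \eqref{eq:good} and since $\alpha\beta=m$ on the core.
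\item The remaining edges lie in the core and satisfy $|W|_{vu}\le|W|_{vu}^2/(\Lambda\sqrt{m_um_v})$. Schur's test bounds their norm by $1/\Lambda$.
\end{itemize}
The four bounds sum to at most $\eta$.

(a) Schur's test with $\sqrt m$ shows that the edges from $P^c$ to $P$ have Euclidean operator norm at most $\Lambda^{-1/2}$, and so do the edges from $Q$ to $Q^c$. We build a perturbed run $h_\ell$ of the full network $W$ on $x$. Its preactivations are $0$ on $P$ and $z_\ell$ on $\mathcal K$, and they receive no perturbation on $Q\setminus P$. The vector $h_{\ell-1}$ vanishes on $P$ and equals $a_{\ell-1}$ on $\mathcal K$. So the required change in the preactivations of layer $\ell$ consists of $\xi_\ell$ and the cancellation of three contributions: from $P^c$ to $P$, from $Q$ to $\mathcal K$, and from the edges of $E$ inside $\mathcal K$. Its norm is at most $\|\xi_\ell\|+\eta\|h_{\ell-1}\|\le3\bar\rho\|h_{\ell-1}\|$. A rank-one change of $W_\ell$ of norm at most $3\bar\rho$ produces it. The total change has norm at most $\rho$, so flatness gives $yz_T>0$.

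(b) Otherwise replace $\xi_\ell$ by $\xi_\ell-a_\ell$ and all later errors by $0$. Layer $\ell$ then vanishes and the output is $0$, contradicting (a).
\end{proof}

\subsection{Certificates}\label{app:cert}

Fix $2n$ labeled points. Points with $x=0$ are always misclassified and we leave them out of every set we construct. By homogeneity we may assume that the other inputs form a set $\mathcal X$ of unit vectors.

Let $\Phi$ be the set of sums of at most $\eta^{-2}$ vectors $\pm\eta x$ with $x\in\mathcal X$, so that $\log|\Phi|\le\eta^{-2}\log(4n+1)$. For each unit vector $w$ there is $\phi\in\Phi$ with $|\langle w-\phi,x\rangle|\le\eta$ on $\mathcal X$. This is the perceptron argument: starting from $\phi=0$, whenever some $x$ violates the bound, adding $\pm\eta x$ to $\phi$ lowers $\|w-\phi\|^2$ by more than $\eta^2$. For $v\in\V_1$, choose such a $\phi_v$ for the normalized row $v$ of $W_1$.

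Let $k=\lceil C\Lambda^{10}N^4\log(2n)\rceil$ with $C$ large. Independently in each hidden layer, draw $k$ independent neurons from $q_\ell$, and let $J_\ell$ be the set of neurons drawn. Let $Z_\ell$ be the diagonal matrix whose entry at $v$ is the number of draws of $v$ divided by $kq_v$. Then $\E Z_\ell=\Id$. Put $Z_0=1$, $J_0=\V_0$ and $J_T=\V_T$.

Let $h_\ell(x)$ be the true activations, with the convention $h_0(x)=1$. We construct nonnegative matrices $B_{\ell s}$ from layer $s$ to layer $\ell$, for $s<\ell$, such that in every hidden layer
\begin{equation}\label{eq:env}
h_\ell(x)\le\sum_{s<\ell}B_{\ell s}h_s(x)\qquad(x\in\mathcal X).
\end{equation}
Set $B_{s+1,s}=|W_{s+1}|Z_s$, which gives \eqref{eq:env} for $\ell=1$. Given \eqref{eq:env} at layer $\ell$, let $\Theta_\ell(x)$ be the diagonal matrix of ratios of its left side to its right side, with $0/0=0$. Define, entrywise,
\[
B_{\ell+1,s}=\max_{x\in\mathcal X}\big|W_{\ell+1}(\Id-Z_\ell)\Theta_\ell(x)B_{\ell s}\big|\qquad(s<\ell).
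\]
Then
\begin{equation}\label{eq:bar}
|W_{\ell+1}h_\ell(x)-W_{\ell+1}Z_\ell h_\ell(x)|\le\sum_{s<\ell}B_{\ell+1,s}h_s(x),
\end{equation}
which gives \eqref{eq:env} at layer $\ell+1$. The columns of $B_{\ell s}$ vanish outside $J_s$. Both $B_{\ell s}$ and $\Theta_\ell$ depend only on $Z_{<\ell}=(Z_1,\dots,Z_{\ell-1})$.

The \emph{certificate} is the following system in unknowns $\hat z_\ell\in\mathbb R^{J_\ell}$, $1\le\ell\le T$. Here $\hat h_0=1$, and $\hat h_\ell$ is $\sigma(\hat z_\ell)$ extended by zero.
\begin{equation}\label{eq:cert}
\begin{aligned}
\big|\hat z_{1,v}-|W_1|_v\langle\phi_v,x\rangle\big|&\le\eta|W_1|_v&&\text{for }v\in J_1,\\
\big|\hat z_\ell-W_\ell Z_{\ell-1}\hat h_{\ell-1}\big|&\le\sum_{s\le\ell-2}B_{\ell s}\hat h_s&&\text{on }J_\ell,\text{ for }2\le\ell\le T.
\end{aligned}
\end{equation}
It \emph{accepts} $(x,y)$ if every solution has $y\hat z_T>0$. It has two basic properties.

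First, it never accepts a misclassified point with $x\in\mathcal X$. Indeed, by \eqref{eq:bar} the true preactivations solve \eqref{eq:cert}.

Second, for fixed draws, acceptance does not depend on the copy used to build it. Passing to a copy with scales $\gamma$ leaves $\phi_v$ and $\Theta_\ell$ unchanged and multiplies entry $(v,u)$ of $B_{\ell s}$ by $\gamma_v/\gamma_u$. So $\hat z_v\mapsto\gamma_v\hat z_v$ is a bijection between the solutions.

\subsection{Certificates accept flat examples}\label{app:accept}

\begin{lemma}\label{lem:accept}
If one of the $2n$ points is flat at a copy satisfying \eqref{eq:good}, then the certificate accepts it with probability at least $1/2$.
\end{lemma}

\begin{proof}
Call the point $(x,y)$. We work in that copy, with the notation of Appendix~\ref{app:core}.

\emph{Step 1: two sampling estimates.} Let $\ell$ be a hidden layer and $f$ a vector determined by $Z_{<\ell}$. We claim that for each $v\in\V_{\ell+1}$,
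\begin{equation}\label{eq:s1}
\E\Big[\max_{x'\in\mathcal X}\big(A_{\ell+1}(\Id-Z_\ell)\Theta_\ell(x')f\big)_v^2\ \Big|\ Z_{<\ell}\Big]\le\eta^2\alpha_v^2\|f\|^2 .
\end{equation}
The quantity being squared is the deviation of an average of $k$ independent terms from its mean. We use symmetrization and the maximal inequality $\E\max_{a\in\mathcal A}\langle\varepsilon,a\rangle^2\le C\log(2|\mathcal A|)\max_{a\in\mathcal A}\|a\|^2$ for random signs $\varepsilon$. They bound the left side by $Ck^{-1}\log(4n)\sum_uA_{vu}^2f_u^2/q_u$. By \eqref{eq:A}, $A_{vu}^2/q_u\le\Lambda^2N\alpha_v^2$, and \eqref{eq:s1} follows from the choice of $k$.

Next define, entrywise,
\[
Y_{\ell+1}=\sup_\omega\big|A_{\ell+1}(Z_\ell-\Id)\sigma(A_\ell\omega)\big|.
\]
For $\ell\ge2$ the supremum is over $\omega\ge0$ supported on $J_{\ell-1}$ with $\beta^\top\omega\le1$. For $\ell=1$ we take only $\omega=x$. We claim that
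\begin{equation}\label{eq:s2}
\E\big[Y_{\ell+1,v}^2\mid Z_{<\ell}\big]\le\eta^2\alpha_v^2 .
\end{equation}
Symmetrize, and apply the contraction principle \cite[Theorem~4.12]{lt}: for $1$-Lipschitz maps $\varphi_i$ vanishing at $0$, $\E\sup_a|\sum_i\varepsilon_i\varphi_i(a_i)|^2\le4\,\E\sup_a|\sum_i\varepsilon_ia_i|^2$. This removes $\sigma$. The supremum is then attained at one of at most $k$ nonzero extreme points $\omega$. At such a point $|(A_\ell\omega)_u|\le\Lambda\sqrt{m_u}$, so each summand satisfies $|A_{vu}(A_\ell\omega)_u|/q_u\le\Lambda^2N\alpha_v$. The maximal inequality gives the bound $C\Lambda^4N^2\alpha_v^2\log(2k)/k\le\eta^2\alpha_v^2$.

\emph{Step 2: the error bars decay geometrically.} Let $X$ be a random nonnegative matrix from layer $s$ to layer $\ell$ that is determined by $Z_{<\ell}$. Say that $X$ has \emph{size at most $c$} if $\E[X\mid Z_{<s}]\le\bar X$ entrywise for a deterministic $\bar X$ with $\wn{\bar X}\le c$. Row vectors are regarded as matrices into layer $T$. Sizes are subadditive, and by the tower property they are submultiplicative under composition. For example, $|A_{s+1}|Z_s$ and $\beta^\top Z_s$ have size at most $1$, and $|E_{s+1}|Z_s$ has size at most $\eta$.

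We claim that $B_{\ell s}$ has size at most $\kappa^{\ell-s}$ when $\ell\ge s+2$. Fix $s$. We split $B_{\ell s}=B'_\ell+B''_\ell$, starting from $B'_{s+1}=|A|Z_s$ and $B''_{s+1}=|E|Z_s$. For the next layer, $B_{\ell+1,s}\le R'+R''$, where
\[
R'=\max_{x'}|A(\Id-Z_\ell)\Theta_\ell(x')B'_\ell|+|A|(\Id+Z_\ell)B''_\ell,\qquad R''=|E|(\Id+Z_\ell)B_{\ell s}.
\]
Take $B'_{\ell+1}=\min(B_{\ell+1,s},R')$, so that $0\le B''_{\ell+1}\le R''$. Let $\nu_\ell$ be the row vector of Euclidean norms of the columns of $B'_\ell$. Conditionally on $Z_{<\ell}$, estimate \eqref{eq:s1} and the bound on the columns of $A$ give
\[
\E B'_{\ell+1}\le\eta\alpha\nu_\ell+2|A|B''_\ell,\qquad
\E\nu_{\ell+1}\le\eta\nu_\ell+2\beta^\top B''_\ell,\qquad
\E B''_{\ell+1}\le2|E|(B'_\ell+B''_\ell).
\]
Suppose that $B'_\ell$ and $\nu_\ell$ have size at most $c$, and $B''_\ell$ has size at most $c\sqrt\eta$. These inequalities give the same statement at layer $\ell+1$ with $4c\sqrt\eta$ in place of $c$. At $\ell=s+1$ it holds with $c=1$, since $\nu_{s+1}\le\beta^\top Z_s$. So for $t\ge2$ the size of $B_{s+t,s}$ is at most $2(4\sqrt\eta)^{t-1}\le(8\sqrt\eta)^{t/2}=\kappa^t$.

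\emph{Step 3: lifting a solution to the core.} Define $D_{\ell s}=B_{\ell s}$ for $s\le\ell-2$, and $D_{\ell,\ell-1}=|E_\ell|Z_{\ell-1}+2\eta\alpha_1\mathbf 1_{\ell=1}$. Each $D_{\ell s}$ has size at most $\kappa^{\ell-s}$. Take any solution of \eqref{eq:cert} and put
\[
a_0=x,\qquad z_1=A_1x,\qquad z_\ell=A_\ell Z_{\ell-1}\hat h_{\ell-1}\ \ (\ell\ge2),\qquad a_\ell=\sigma(z_\ell),\qquad d_\ell=\sum_{s<\ell}D_{\ell s}\hat h_s .
\]
By \eqref{eq:cert} and $|W_1|\le\alpha_1$, we have $|\hat z_\ell-z_\ell|\le d_\ell$ on $J_\ell$. The errors $\xi_\ell=z_\ell-A_\ell a_{\ell-1}$ are supported on $\mathcal K$. We have $\xi_1=0$, and for $\ell\ge2$,
\[
\xi_\ell=A_\ell Z_{\ell-1}(\hat h_{\ell-1}-a_{\ell-1})+A_\ell(Z_{\ell-1}-\Id)a_{\ell-1}.
\]
By the homogeneity of $\sigma$,
\begin{align*}
|\xi_\ell|&\le|A_\ell|Z_{\ell-1}d_{\ell-1}+Y_\ell\,\beta^\top Z_{\ell-2}\hat h_{\ell-2},\\
\|\xi_\ell\|&\le\beta^\top Z_{\ell-1}d_{\ell-1}+\|Y_\ell\|\,\beta^\top Z_{\ell-2}\hat h_{\ell-2}.
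\end{align*}
In hidden layers, $\hat h_\ell\le a_\ell+d_\ell\le\alpha_\ell\|a_{\ell-1}\|+|\xi_\ell|+d_\ell$. In the last layer we replace $z_T$ by $\hat z_T$, which adds at most $d_T$ to $|\xi_T|$. Substituting the definition of $d$, we obtain
\begin{equation}\label{eq:rec}
\hat h_\ell\le\alpha_\ell\|a_{\ell-1}\|+\sum_{s<\ell}M_{\ell s}\hat h_s,\qquad\|\xi_\ell\|\le\sum_{s<\ell}F_{\ell s}\hat h_s .
\end{equation}
The matrices $M_{\ell s}$ and row vectors $F_{\ell s}$ do not depend on the solution. With $t=\ell-s$, Step~2 and \eqref{eq:s2} bound their sizes by
\[
\kappa^t+\kappa^{t-1}\mathbf 1_{t\ge2}+\eta\mathbf 1_{t=2}\le\mu^t .
\]

\emph{Step 4: absorbing the errors.} Set $\|a_{-1}\|=1$, so that the first inequality in \eqref{eq:rec} also holds at $\ell=0$. Iterating it gives $\|\xi_\ell\|\le\sum_{s<\ell}X_{\ell s}\|a_{s-1}\|$, where
\[
X_{\ell s}=\sum_{\ell>s_1>\dots>s_p=s}F_{\ell s_1}M_{s_1s_2}\cdots M_{s_{p-1}s_p}\alpha_s .
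\]
There are fewer than $2^{\ell-s}$ terms, so $\E X_{\ell s}\le(2\mu)^{\ell-s}$. The variable $\Xi=\sum_{s<\ell\le T}X_{\ell s}\bar\rho^{\,s-\ell}$ therefore has mean at most $4T\mu/\bar\rho\le\bar\rho/2$. With probability at least $1/2$ we have $\Xi\le\bar\rho$, and this event does not depend on the solution.

On this event we show by induction that $\|\xi_\ell\|\le\bar\rho\|a_{\ell-1}\|$. If this holds below layer $\ell$, then Lemma~\ref{lem:core}(b) gives $\|a_{s-1}\|\le\bar\rho^{\,s-\ell}\|a_{\ell-1}\|$ for $0\le s<\ell$. Hence $\|\xi_\ell\|\le\Xi\|a_{\ell-1}\|$, as required. Lemma~\ref{lem:core}(a) now gives $y\hat z_T>0$ for every solution.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sandwich}, Theorem~\ref{thm:upper} and Proposition~\ref{prop:shared}}\label{app:count}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
At a copy with a flat example, every layer has norm greater than $\rho$, since otherwise it could be set to zero. So if $T\rho^2\ge1$, no point is teleportable and $\mathcal C=\{\emptyset\}$ works. Assume $T<\rho^{-2}$. Then $\Lambda\le\rho^{-C}$ and $Tk\le\rho^{-C\log T}\log(2n)$.

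Given $\theta$, delete the hidden neurons that lie on no nonzero path from the input to the output. This preserves the function, also under perturbations of the remaining weights, and does not increase any $\|\theta^g\|$. So teleportable points remain teleportable after renormalizing. If nothing remains, then $f_\theta=0$ and we use the empty set.

Take any nonempty collection of teleportable points and choose a flat copy for each. By Proposition~\ref{prop:overlap} and Lemma~\ref{lem:accept}, a random certificate accepts at least a quarter of them in expectation, so some certificate does. Repeat with the remaining points. After $C\log(2n)$ rounds, the union of the accepted sets contains all teleportable points and no misclassified point.

It remains to count the sets that one certificate can accept, over all networks. There are at most $k^T$ choices for the numbers $|J_\ell|$, and at most $|\Phi|^k$ choices for the $\phi_v$. Fix these. The system \eqref{eq:cert} has at most $K=Tk$ unknowns and at most $K(K+1)$ real coefficients. A point is rejected exactly when, for one of at most $2^K$ sign patterns of the unknowns, a system of at most $3K+1$ linear inequalities is feasible. The entries of this system are affine in the coefficients.

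Feasibility is determined by the signs of the minors of the augmented matrix. Indeed, a nonempty polyhedron contains a basic solution of a minimal face, and each slack at such a solution is a ratio of two minors. So the accepted set is determined by the signs of at most $2n\cdot2^{5K+2}$ polynomials of degree at most $K+1$ in the coefficients. By Warren's bound in the form given in \cite{gj}, $s\ge p$ polynomials of degree at most $d$ in $p$ real variables realize at most $(8eds/p)^p$ sign vectors in $\{-,0,+\}^s$. Since $k\ge\eta^{-2}\log(2n)$, the logarithm of the total number of accepted sets is at most $CK^3$. Let $\mathcal C$ consist of all unions of at most $C\log(2n)$ of them. Then $\log|\mathcal C|\le CK^3\log(2n)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n\varepsilon^2\ge2$, and suppose that some $\theta$ has $L_{\mathcal D}(\theta)>L^{(1)}_{\mathcal S}(\theta)+\varepsilon$. Draw an independent sample $\mathcal S'$ of size $n$. By Chebyshev's inequality, $L_{\mathcal S'}(\theta)>L^{(1)}_{\mathcal S}(\theta)+\varepsilon/2$ with conditional probability at least $1/2$. In that case, some member of the family $\mathcal C$ for $\mathcal S\cup\mathcal S'$ contains over $n\varepsilon/2$ more points of $\mathcal S$ than of $\mathcal S'$.

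The family does not depend on how the $2n$ points are divided between the samples. Swap corresponding points of the two samples independently at random and apply Hoeffding's inequality. The original event then has probability at most $2\exp(\rho^{-C\log T}\log^4(2n)-n\varepsilon^2/8)$. Solving for $\varepsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
Consider only the points that are flat at one given copy. Taking $q\ge m$ for that copy makes \eqref{eq:good} hold with $N=1$. Then $Tk\le\rho^{-C}\log(2n)$, and the two preceding proofs give the bound. It holds for all networks at once, and hence for all copies of $\theta$. For the last assertion, apply it to the first minibatch.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau=\lfloor\log_3T\rfloor$. For an address $e\in[p]^\tau$, the input $x_e\in\{0,1\}^{1+p\tau}$ has a constant coordinate $1$ and the coordinates $\mathbf 1[e_r\ne c]$ for $r\in[\tau]$, $c\in[p]$. Fix a labeling $\chi:[p]^\tau\to\{\pm1\}$. We build a lookup table for $\chi$ from a tree of selectors.

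\emph{The network.} A \emph{bus} of $1+p\tau$ neurons copies the input through all hidden layers with identity weights. Call its constant coordinate $\pi$. Every other hidden neuron is a \emph{gate}
\[
h_v=\sigma\Big(\pi-2\sum_{u\text{ input of }v}h_u\Big),
\]
with all terms taken from the preceding layer. On Boolean values this is a NOR gate.

For each word $w\in[p]^r$ with $1\le r\le\tau$, we create a chain of $s_r=2\cdot3^{\tau-r}$ gates in consecutive layers. Each gate is an input of the next. The chains of level $\tau$ come first, and those of level $r$ begin right after those of level $r+1$ end. They occupy the last $\sum_rs_r=3^\tau-1$ hidden layers. The other connections are as follows.
\begin{itemize}
\item The first gate of a chain $w$ of level $\tau$ has input $\pi$ if $\chi(w)=-1$, and no input otherwise.
\item The first gate of any other chain $w$ has as inputs the last gates of the $p$ chains $wc$, $c\in[p]$.
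\item The last gate of a chain $w$ of level $r$ has the additional input $\mathbf 1[e_r\ne w_r]$ from the bus.
\item The output is $\pi$ minus twice the sum of the last gates of level $1$.
\end{itemize}
On input $x_e$, the last gate of a chain $(e_1,\dots,e_{r-1},c)$ with $c\ne e_r$ is forced to $0$ by the bus. Call these gates, together with all gates in the chains of prefixes of $e$, \emph{active} for $e$. The chains have even length, so each prefix chain begins with the value $\mathbf 1[\chi(e)=1]$ and ends with its negation. Hence the output is $\chi(e)$.

\emph{The teleportation.} Let $g^e=1$ on the bus and $g^e_v=p^{-d(v)}$ on gates, with $d=0$ on the chains of prefixes of $e$. Otherwise, let $v$ be gate number $j\ge1$ of a chain $w$ of level $r$, and let $i$ be the first position at which $w$ differs from $e$. Put $\Sigma_{i,r}=\sum_{r'>r}(r'-i)s_{r'}$ and
\[
d(v)=\Sigma_{i,r}+(r-i)j\quad\text{if }r>i,\qquad d(v)=\max(\Sigma_{i,i}-j,\,0)\quad\text{if }r=i.
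\]
Since $\Sigma_{i,i}\le s_i\sum_{l\ge1}l3^{-l}=\frac34s_i$, every active gate has $d=0$.

Along any edge into $v$, the value of $d$ increases by at least $r-i-1$. So this edge has rescaled weight at most $2p^{1-(r-i)}$ in absolute value. There are at most $p^{r-i+1}$ words of level $r$ with a given $i$, and each gate has at most $2p$ incoming edges. The edges into a prefix gate or the output have weight at most $2$. The squared norm of a layer is therefore at most
\[
\sum_{l\ge0}p^{l+1}\cdot2p\cdot4p^{2-2l}+8p+(1+p\tau)\le18\tau p^4 .
\]
For a set of at most $b$ addresses, take $g_v=\max_eg^e_v$. Then $g_v/g_u\le\max_eg^e_v/g^e_u$, so $\|\theta^g\|^2\le R^2:=18bT\tau p^4$. Every gate that is active for one of these addresses has $g_v=1$.

\emph{Flatness.} Perturb $\theta^g$ by $\epsilon$ with $\|\epsilon\|\le\rho R$, and run it on one of these inputs $x_e$. Let $\xi_\ell=\epsilon_\ell h_{\ell-1}$, where $h_0=x_e$. As $\tau\le\sqrt T$, the choice of $p$ gives $60\sqrt T\rho R^2\le1$.

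We show by induction that $\|h_\ell\|\le3R$. If this holds below layer $\ell$, then $\sum_{s\le\ell}\|\xi_s\|\le3\sqrt T\rho R^2\le0.05$, so the bus stays within $0.05$ of $x_e$. The only positive weight into a gate comes from $\pi$. Hence the vector of gates in layer $\ell$ has norm at most $1.05R+0.05$, however the inactive gates behave. The bus has norm at most $R+0.05$, which closes the induction.

Finally, we show by induction that an active gate with unperturbed value $0$ is exactly $0$, and that one with unperturbed value $1$ is at least $0.8$. In the first case the gate has an input, either active or on the bus, of value at least $0.8$. Its other inputs only lower the preactivation, which is at most $1.05-1.6+0.05<0$. In the second case its gate inputs are active and equal to $0$, and it has at most one bus input, of value at most $0.05$. Its preactivation is at least $0.95-0.1-0.05=0.8$. The same two estimates show that the output has sign $\chi(e)$. Normalizing $\theta$ finishes the proof.
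\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound in the first part follows from Theorem~\ref{thm:upper}. It gives the upper bound in the second part, because no example is teleportable unless $T<\rho^{-2}$.

For the lower bounds, let $\mathcal D$ be uniform on the $p^\tau$ inputs of Theorem~\ref{thm:lower}, with label $+1$. Given $\mathcal S$, apply that theorem to the labeling that is $+1$ on $\mathcal S$ and $-1$ elsewhere. The resulting network has $L^{(b)}_{\mathcal S}=0$ and $L_{\mathcal D}\ge1-n/p^\tau$. Hence $n^*\ge p^\tau/2$. If $bT^2\le\rho^{-1/2}$ and $\rho$ is small, then $p\ge\rho^{-1/16}$, which proves the first part. For the second part, take $T=\lfloor\rho^{-1/8}\rfloor$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

Write $T=2s+1$ with $s$ even. The examples are the two standard basis vectors $x^1,x^2$ of $\mathbb R^2$, both labeled $+1$. For $c=1,2$, the first layer computes $\pi=\sigma(x_1+x_2)$, $u_c=\sigma(x_c)$ and $v_c=\sigma(-x_c)$. The later hidden layers copy $\pi$ and apply
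\[
(u_c,v_c)\leftarrow\big(\sigma(u_c-v_c),\ \sigma(2v_c-u_c)\big)\quad\text{in layers }2,\dots,s,\qquad
u_c\leftarrow\sigma(\pi-2u_c)\quad\text{in layers }s+1,\dots,2s.
\]
The output is $2u_1+2u_2-\pi$. It equals $1$ on both examples. It becomes $-1$ if both $u_1$ and $u_2$ vanish in layer $s$.

\emph{Separate teleportations.} For $x^1$, scale $u_2$ and $v_2$ in layer $\ell$ by $2^{-\min(\ell,2s-\ell)}$. All weights remain at most $4$ in absolute value, so $\|\theta^g\|\le C\sqrt T$. Suppose that the errors added to the preactivations have norms summing to at most $0.05$. In the first $s$ layers, $v_1$ stays $0$ and $\pi,u_1$ stay within $0.05$ of $1$. The rescaled $u_2,v_2$ stay at most $0.05$, because their self-weights are at most $1$ and their other weights are negative. In the remaining layers, $u_1$ alternates between $0$ and a value at least $0.9$, and $\pi,u_1,u_2\le1.1$. So all activation vectors have norm at most $2$ and the output is positive. By induction on the layers, a perturbation of relative size $c/T$ produces errors within this budget. The example $x^2$ is symmetric.

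\emph{No shared teleportation.} Suppose that both examples are flat at radius $\rho$ at a copy with scales $\gamma$. Every layer of the copy has norm at most $1$. Let $S^c_\ell$ be the norm of its activations in layer $\ell$ on $x^c$, which is nonincreasing in $\ell$. By symmetry assume $S^2_{s-1}\ge S^1_{s-1}$. Write $\gamma(u,\ell)$ for the scale of neuron $u$ in layer $\ell$.

On $x^2$, setting $u_2$ to zero in layer $s$ causes an error, so $\gamma(u_2,s)>\rho S^2_{s-1}$. The weights of the copy on the edges $v_2\to u_2$ and $x_2\to v_2$ are at most $1$ in absolute value. Hence
\[
\gamma(v_2,s-1)\ge\gamma(u_2,s)>\rho S^1_{s-1},\qquad\gamma(v_2,1)\le1 .
\]
Now run the copy on $x^1$, and use a perturbation of norm $\rho/2$ to raise $v_2$ to $\rho/2$ in the first layer. In the original scale $v_2$ doubles at each step while $u_2$ stays $0$. So in the copy, the activation of $v_2$ in layer $s-1$ is at least $2^{s-3}\rho^2S^1_{s-1}$. The activation of $u_1$ in layer $s$ is at most $S^1_{s-1}$. A change of norm at most $2^{3-s}\rho^{-2}$ in the weight from $v_2$ to $u_1$ therefore sets $u_1$ to zero and causes an error. Flatness forces $2^{3-s}\rho^{-2}>\rho/2$, that is, $\rho<2^{(4-s)/3}<3\cdot2^{-T/6}$. \qed

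\end{document}
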